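\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Downlink-Optimal Rates Beyond Time Sharing for the\\ Asymmetric AWGN Two-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink-optimal coding for the additive white Gaussian noise two-way relay channel under average power constraints. Our benchmark is the best time sharing, with power control, between complete-decode-forward and optimally scaled lattice codes. We give two functional-decode-forward schemes in which the weaker user sends information in the positions of its transmissions, and find their rates in closed form to first order in that user's signal-to-noise ratio (SNR). For every SNR of the stronger user, one of the two has a larger first-order sum rate than the benchmark. It follows that the benchmark is strictly suboptimal at every pair of positive SNRs where it differs from the plain lattice sum rate. This includes all pairs in which one SNR is at most $1.7$.
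\end{abstract}

\section{Introduction}

In the additive white Gaussian noise two-way relay channel (AWGN TWRC), two users who cannot hear each other swap messages with the help of a relay. The users reach the relay over a multiple-access \emph{uplink}, and the relay answers over a broadcast \emph{downlink}. A scheme is \emph{downlink optimal} if all it asks of the downlink is that each rate be below the capacity of the link to its recipient. Such schemes differ only in what they achieve on the uplink. Amplify-forward and compress-forward spend downlink capacity on uplink noise, and we do not consider them.

In \emph{complete-decode-forward} (CDF)~\cite{knopp06}, the relay recovers both messages. In \emph{functional-decode-forward} (FDF), it recovers only a function from which each user can extract the other's message. Wilson et al.~\cite{wilson} built FDF from lattice codes for equal powers, and time shared it with CDF. Knopp~\cite{knopp07} and Nam et al.~\cite{nam} extended lattice FDF to unequal powers.

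Ong, Kellett, and Johnson~\cite{okj} refined the last two schemes and added a time-division scheme, in which both users send lattice codewords for part of the block and the stronger user then transmits alone. Among the four schemes they compared, CDF had the largest sum rate at low SNRs and nested lattices at high SNRs. Time division led when one SNR was low and the other medium or high. Zhu and Gastpar~\cite{zg14,zg17} later enlarged the lattice region by scaling the users' lattices differently. We write $L$ for their sum rate, and $\bar F$ for the best sum rate obtained from all of these schemes by time sharing and power control.

Linear codes with general input distributions were developed in~\cite{pp,zg15,lim}, and small constellations can beat both CDF and lattice coding at some SNRs~\cite{zg15,lim}. Our coding theorem (Theorem~\ref{thm:code}) is a rate-splitting variant of those results. What is new here is the choice of inputs and their analysis.

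We prove the following, where $s_1$ and $s_2$ are the uplink SNRs.
\begin{enumerate}
\item \emph{FDF with shared pulses.} For every fixed $s_1>0$, this scheme exceeds the CDF sum rate by an amount linear in $s_2$ as $s_2\to0$. For $s_1\le(1+\sqrt5)/2$ the gain is
\[
\frac{(\sqrt{1+s_1}-1)^2}{8\sqrt{1+s_1}}\,s_2-o(s_2)\quad\text{nats},
\]
whereas $\bar F$ has no first-order gain over C\hspace{0pt}DF there (Theorem~\ref{thm:pulse}).
\item \emph{FDF with position-modulated lattice codes.} Here the weaker user's message selects the lattice slots, which are fixed in the time-division scheme of~\cite{okj}. We find the rates to first order as $s_2\to0$ (Theorem~\ref{thm:slot}).
\item For every $s_1>0$, the better of the two schemes has a strictly larger sum-rate slope at $s_2=0$ than $\bar F$ (Theorem~\ref{thm:slope}).
\item At every $s_1,s_2>0$ with $\bar F>L$, and in particular whenever $\min\{s_1,s_2\}\le1.7$, a downlink-optimal scheme has sum rate strictly above $\bar F$ (Theorem~\ref{thm:main}).
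\end{enumerate}
Thus neither CDF nor time division is the best downlink-optimal scheme when a user has low SNR. We do not claim that the new rates are optimal, and we quantify the gain only as $s_2\to0$.

\section{Channel Model}

Node 0 is the relay, and nodes 1 and 2 are the users. The received signals are
\[
Y_0=X_1+X_2+Z_0,\qquad Y_i=X_0+Z_i\quad(i=1,2),
\]
with independent white Gaussian noises of variances $N_0,N_1,N_2$. The power of node $i$, averaged over the block, is at most $P_i$. We put $s_i=P_i/N_0$ and scale the uplink so that $N_0=1$. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Each user must recover the other's message with vanishing error probability. The relay is causal, and in our schemes a user's input depends on its message alone. Logarithms are natural, and
\[
C(x)=\tfrac12\log(1+x),\qquad \psi(x)=\tfrac x2-C(x)\ge0 .
\]

Call $(R_1,R_2)$ \emph{uplink achievable} if there are codes of these rates and functions $M=M(W_1,W_2)$ such that, with probability tending to one, the relay can recover $M$, and either message can be recovered from $M$ and the other message. Let $\U(s_1,s_2)$ be the closure of the set of these pairs. Concatenating codes shows that time sharing with power control is allowed in $\U$.

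Every pair in $\U(s_1,s_2)$ with
\begin{equation}\label{eq:down}
R_1\le C(P_0/N_2),\qquad R_2\le C(P_0/N_1)
\end{equation}
lies in the capacity region of the TWRC~\cite{tuncel,nam}. Indeed, the relay assigns independent Gaussian codewords of length $n$ to the values of $M$ and sends the decoded one in the next block. User 1 has at most $e^{nR_2}$ candidates to tell apart, and user 2 at most $e^{nR_1}$. So we need only study $\U$.

\section{Existing Results}

\subsection{Capacity Outer Bound}
The cut-set bound consists of \eqref{eq:down} and $R_i\le C(s_i)$ for $i=1,2$~\cite{knopp07}.

\subsection{Complete-Decode-Forward}
Taking $M=(W_1,W_2)$ shows that $\U$ contains the multiple-access region $R_i\le C(s_i)$, $R_1+R_2\le C(s_1+s_2)$.

\subsection{FDF with Scaled Lattice Codes}

\begin{theorem}[\cite{zg14,zg17}]\label{thm:zg}
Let $\beta>0$ and $\nu=\min_\gamma\{(1-\gamma)^2s_1+(\beta-\gamma)^2s_2+\gamma^2\}$. The pair $\big(\frac12\log\frac{s_1}{\nu},\frac12\log\frac{\beta^2s_2}{\nu}\big)$ belongs to $\U(s_1,s_2)$ when both entries are positive.
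\end{theorem}

The case $\beta=1$ is the region of~\cite{nam}. The largest sum of the two entries over $\beta$ is
\begin{equation}\label{eq:L}
L(s_1,s_2)=\log\frac{\sqrt{(1+s_1)(1+s_2)}+\sqrt{s_1s_2}}2=C(s_1)+C(s_2)+\log\frac{1+\rho(s_1,s_2)}2,
\end{equation}
where $\rho(s_1,s_2)^2=s_1s_2/[(1+s_1)(1+s_2)]$. Geometric means are concave, so $L$ is concave.

\subsection{Time Sharing with Power Control}
Let $F(p_1,p_2)=\max\{C(p_1+p_2),L(p_1,p_2)\}$. Define $\bar F(s_1,s_2)$ as the supremum of the mean of $F$ over finite mixtures of power pairs with mean $(s_1,s_2)$.

Every scheme in~\cite{okj} has sum rate at most $\bar F$. This is immediate for CDF, nested lattices, and time division. The remaining scheme, rate splitting with simultaneous transmission, uses a lattice power $p$ and a Gaussian power $q$. It has $R_1\le\frac12\log\frac{1+q+2p}{2}$ and $R_2\le\frac12\log\frac{1+q+2p}{2(1+q)}$. Here $R_2\ge0$ forces $2p\ge1$, and then Theorem~\ref{thm:zg} with $\beta=1$ and powers $(p+q,p)$ gives both rates.

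\section{Functional-Decode-Forward}

\subsection{FDF with Rate Splitting and Linear Codes}

Both new schemes use the following outer code. Its symbols occupy \emph{slots} of $d$ channel uses.

\begin{theorem}\label{thm:code}
Let $U_1,U_2$ take values in a common lattice and have finite entropies. Let $G$ be a random vector, with $(G,U_1)$ independent of $U_2$. Let $X_1\in\mathbb R^d$ be a function of $(G,U_1)$ and $X_2\in\mathbb R^d$ a function of $U_2$, with $E\|X_i\|^2\le ds_i$. Put
\[
T=U_1+U_2,\qquad Y=X_1+X_2+Z,\qquad H_0=H(T|G,Y),
\]
where $Z$ is independent standard Gaussian noise. If $H_0<\min\{H(U_1|G),H(U_2)\}$, then $\U(s_1,s_2)$ contains the pair given by
\begin{equation}\label{eq:rates}
dR_1=I(G;Y)+H(U_1|G)-H_0,\qquad dR_2=H(U_2)-H_0 .
\end{equation}
\end{theorem}

User 1 splits its message as $W_1=(W_{1a},W_{1b})$. Over $n$ slots, the nodes act as follows.
\begin{center}
\begin{tabular}{|l|l|}
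\hline
User 1 & forms its input from $\bs G(W_{1a})$ and $\bs U_1(W_{1a},W_{1b})$\\ \hline
User 2 & forms its input from $\bs U_2(W_2)$\\ \hline
Relay & decodes $W_{1a}$, and then $\bs T=\bs U_1+\bs U_2$\\ \hline
\end{tabular}
\end{center}

\begin{IEEEproof}
Identify the lattice with $\mathbb Z^k$. Fix $\varrho$ strictly between $H_0$ and $\min\{H(U_1|G),H(U_2)\}$, let $\eta=e^{-n\varrho}$, and let $\delta>0$ be small. Draw $\bs K\in(\mathbb R/\mathbb Z)^{kn}$ and $D_1,D_2\in\mathbb R/\mathbb Z$ independently and uniformly, and set
\[
\mathcal C_i=\{\bs u\in\mathbb Z^{kn}:\langle\bs K,\bs u\rangle+D_i\in[0,\eta)\bmod1\}.
\]
For each $i$, the events $\{\bs u\in\mathcal C_i\}$ have probability $\eta$ and are pairwise independent.

Give $W_{1a},W_{1b},W_2$ rates per slot below $I(G;Y)$, $H(U_1|G)-\varrho$, and $H(U_2)-\varrho$, respectively. (If $I(G;Y)=0$, then $W_{1a}$ is constant.) Draw the words $\bs G(w_a)$ independently from $P_G^n$. Then draw, independently, each $\bs U_1(w_a,w_b)$ from $P^n_{U_1|G}(\cdot|\bs G(w_a))$ conditioned on $\mathcal C_1$, and each $\bs U_2(w_2)$ from $P_{U_2}^n$ conditioned on $\mathcal C_2$. If a conditioning set has probability zero, use any word.

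Let $Q_1=P^n_{U_1|G}(\mathcal C_1|\bs G(W_{1a}))/\eta$ and $Q_2=P^n_{U_2}(\mathcal C_2)/\eta$. Both have mean one given $\bs K$ and $\bs G(W_{1a})$. In $Q_2$, the words of probability above $e^{-n(H(U_2)-\delta)}$ contribute a vanishing mean. The others contribute variance at most $e^{-n(H(U_2)-\delta-\varrho)}$. The same argument, given $\bs G(W_{1a})$, applies to $Q_1$. Hence $E|Q_i-1|\to0$, and by conditional independence $E|Q_1Q_2-1|\to0$.

We may therefore analyze the relay under the law with density $Q_1Q_2$ relative to the true law. Integrating out $D_1,D_2$ shows that under this law the transmitted $(\bs G,\bs U_1,\bs U_2)$ is i.i.d.\ with the prescribed distribution. It is also independent of $\bs K$ and of the other words $\bs G(w_a)$. So $W_{1a}$ is decodable by the usual random coding argument.

Next the relay lists all $\bs t$ with $P^n_{T|G,Y}(\bs t|\bs G,\bs Y)\ge e^{-n(H_0+\delta)}$. The list has at most $e^{n(H_0+\delta)}$ members and contains $\bs T$ with high probability. The relay keeps those with $\langle\bs K,\bs t\rangle+D_1+D_2\in[0,2\eta)\bmod 1$. The true sum passes this test. A false one passes only if $\langle\bs K,\bs t-\bs T\rangle\in(-2\eta,2\eta)\bmod1$, which has probability $4\eta$. Thus the relay recovers $M=(W_{1a},\bs T)$.

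Each user obtains the other's word from $M$ by subtraction. Under the true law, another message has the same word as $W_2$ with conditional probability at most the number of messages times $P^n_{U_2}(\bs U_2)/(\eta Q_2)$. This tends to zero in probability, and likewise for $W_{1b}$. The transmitted power is at most $s_i+\delta$ with high probability. Replace the inputs that violate this by zero, and add idle channel uses to absorb $\delta$. Finally let $\delta\to0$ and $\varrho\to H_0$.
\end{IEEEproof}

Since $H(U_1,U_2|G,Y)=H_0+H(U_2|G,T,Y)$, the rates \eqref{eq:rates} satisfy
\begin{equation}\label{eq:sum}
d(R_1+R_2)=h(Y)-h(Z)+H(U_2|G,T,Y)-H_0 .
\end{equation}
So we beat CDF if $Y$ is nearly Gaussian, $T$ is nearly certain, and the relay remains unsure how $T$ is divided between the users.

We apply this with $s_1=s$ fixed and $s_2\to0$. Say that \emph{slopes} $(b,\sigma)$ are \emph{attainable at} $s$ if $\U(s,s_2)$ contains pairs with
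\[
R_2\ge bs_2-o(s_2),\qquad R_1\ge C(s)+(\sigma-b)s_2-o(s_2).
\]
Thus $\sigma$ is the slope of the sum rate, and CDF has $\sigma=1/(2(1+s))$. It is enough to verify the definition along one sequence $s_2\to0$, because we can time share with user 1 transmitting alone at power $s$.

\subsection{FDF with Shared Pulses}

\begin{theorem}\label{thm:pulse}
Let $s>0$, $\varphi=(1+\sqrt5)/2$, and
\[
r=\max\Big\{\min\{\sqrt{1+s},\varphi\},\ \frac{3s-1}{s+1}\Big\}.
\]
For every $\tau\in(1/r,1)$, the slopes
\begin{equation}\label{eq:pulse}
b=\frac{\tau^2}2,\qquad \sigma=\frac1{2(1+s)}+\frac{(1-\tau)(r\tau-1)}2
\end{equation}
are attainable at $s$. The maximum of the last term over $\tau$ is $(r-1)^2/(8r)$.
\end{theorem}

User 2 sends rare pulses, as in signaling per unit cost~\cite{verdu}. User 1 adds pulses of its own to a Gaussian signal $G$. They far outnumber those of user 2, but are too rare to change $h(Y)$ to first order. After removing $G$, the relay can see where the pulses are, but it cannot pick out those of user 2.
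\begin{center}
\begin{tabular}{|l|l|}
\hline
User 1 & $X_1=G+\beta AU_1$, with $U_1\in\{0,1\}$\\ \hline
User 2 & $X_2=AU_2$, with $U_2\in\{0,1\}$\\ \hline
Relay & decodes $G$ and the number of pulses $U_1+U_2$ in each channel use\\ \hline
\end{tabular}
\end{center}
Not identifying senders is also the saving in unsourced random access~\cite{poly}. The exponents below are of the kind that arises in detecting sparse Gaussian mixtures~\cite{dj}.

\begin{IEEEproof}
We have $1<r<3$. Also $r^2\le1+s$, since $(1+s)^3-(3s-1)^2=s(s-3)^2$. Put $w=\tau(r-1)/2<\tau$ and $\beta=\tau+w$, so that $\beta+w=r\tau$. Let $A\to\infty$, and set
\[
\epsilon_0=e^{-\tau^2A^2/2},\qquad\epsilon_1=\epsilon_0e^{w^2A^2/2},\qquad\epsilon_2=\epsilon_0e^{A^{7/4}}.
\]
We use Theorem~\ref{thm:code} with $d=1$ and $\Pr\{U_2=1\}=\epsilon_2$. Then $s_2=\epsilon_2A^2$ and $H(U_2)=(\tau^2/2+o(1))s_2$. There are two constructions for user 1.
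\begin{itemize}
\item[(i)] If $r\le\varphi$, let $G\sim\mathcal N(0,s')$. Given $G$, let $U_1=1$ with probability $\epsilon_1$ if $|G|\le\sqrt A$, and let $U_1=0$ otherwise. By continuity we can choose $s'=s-O(\epsilon_1A^2)$, $s'\le s$, so that $EX_1^2=s$.
\item[(ii)] If $r>\varphi$, let $X_1\sim\mathcal N(0,s)$, let $U_1$ indicate the event $|X_1-\beta A|\le\sqrt A$, and let $G=X_1-\beta AU_1$. Put $s'=s$. Here $r=(3s-1)/(s+1)$ gives $\beta^2/s=\tau^2-w^2$.
\end{itemize}
In both cases, $\Pr\{U_1=1\}$ and $\Pr\{U_1=1|G\}$ equal $\epsilon_1e^{O(A^{3/2})}$, the latter uniformly on $|G|\le\sqrt A$. In particular $H(U_1|G)/s_2\to\infty$. We now estimate the terms of \eqref{eq:sum}.

\emph{Uncertainty about $T$.} Guess $T=1$ if $Y-G>\tau A$, and $T=0$ otherwise. Considering the four values of $(U_1,U_2)$, the error probability is at most
\[
\epsilon_0+\Pr\{U_1=1\}\big(e^{-w^2A^2/2}+\epsilon_2\big)+\epsilon_2e^{-(1-\tau)^2A^2/2}=o(\epsilon_2).
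\]
Fano's inequality gives $H_0=o(\epsilon_2\log(1/\epsilon_2))=o(s_2)$. So Theorem~\ref{thm:code} applies, with $R_2=(\tau^2/2+o(1))s_2$.

\emph{Uncertainty about the sender.} The event that $(U_1,U_2)=(0,1)$ and $|G|,|Z|\le\sqrt A$ has probability $(1-o(1))\epsilon_2$. On it, the posterior odds of $(1,0)$ against $(0,1)$, given $(G,T,Y)$, are
\[
\frac{\epsilon_1}{\epsilon_2}\exp\Big(-\frac{(1-\beta)^2A^2}2+O(A^{3/2})\Big).
\]
Since $w^2-(1-\beta)^2=(1-\tau)(r\tau-1)$, we get
\begin{equation}\label{eq:amb}
H(U_2|G,T,Y)\ge\tfrac12(1-\tau)(r\tau-1)s_2-o(s_2).
\end{equation}

\emph{Entropy of $Y$.} Let $g$ be the density of $\mathcal N(0,1+s')$. We have $EY^2\ge1+s+s_2$ and $-E\log g(Y)\ge\frac12\log(2\pi e\,EY^2)$. Hence
\[
h(Y)-h(Z)\ge C(s+s_2)-D(p_Y\|g).
\]
By \eqref{eq:sum} and \eqref{eq:amb}, it remains to show that $D(p_Y\|g)=o(\epsilon_2)$.

In case (i), let $f\le g$ be the density of $G+Z$ restricted to the event $|G|\le\sqrt A$. Then $-(\epsilon_1+\epsilon_2)\le p_Y/g-1\le u_1+u_2+u_3$, where
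\[
u_1(y)=\frac{\epsilon_1f(y-\beta A)}{g(y)},\quad u_2(y)=\frac{\epsilon_2g(y-A)}{g(y)},\quad u_3(y)=\frac{\epsilon_1\epsilon_2g(y-\beta A-A)}{g(y)}.
\]
Write $D(p_Y\|g)=\int g\,\chi(p_Y/g-1)$ with $\chi(u)=(1+u)\log(1+u)-u$. On $[-1,0]$ we have $\chi(u)\le u^2$. For $u\ge0$ and $0<\theta\le1$,
\begin{equation}\label{eq:log}
\log(1+u)\le u^\theta/\theta,
\end{equation}
so $\chi$ is increasing there and $\chi(u)\le u^{1+\theta}/\theta$. For any $\theta_1,\theta_2,\theta_3\in(0,1]$ it follows that
\[
D(p_Y\|g)\le(\epsilon_1+\epsilon_2)^2+\sum_{j=1}^3\frac9{\theta_j}\int g\,u_j^{1+\theta_j}.
\]
The first term is $o(\epsilon_2)$, because $r\le\varphi$ implies $2w^2\le\tau^2$. For $j=2,3$ use
\[
\int g(y-t)^{1+\theta}g(y)^{-\theta}dy=\exp\frac{\theta(1+\theta)t^2}{2(1+s')}.
\]
As $\tau^2>1/(1+s)$ and $w<\tau$, both terms are $o(\epsilon_2)$ for small fixed $\theta_2,\theta_3$.

For $j=1$, choose $\theta=\theta_1$ with $\theta/(1+\theta)=r(r-1)/2$. The condition $r\le\varphi$ says exactly that $\theta\le1$. We have $f(tA)\le\exp(-t^2A^2/2+|t|A^{3/2})$ and $1/(1+s')\le r^{-2}+o(A^{-2})$. Substituting $y=tA$ gives
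\[
\int g\,u_1^{1+\theta}\le\exp\Big(-\frac{A^2}2\min_tQ(t)+O(A^{3/2})\Big),\qquad
Q(t)=(1+\theta)\big[\tau^2-w^2+(t-\beta)^2\big]-\frac{\theta t^2}{r^2}.
\]
The quadratic $Q$ is strictly convex, with $Q'(r\tau)=0$ and $Q(r\tau)=\tau^2$. So this term is at most $\epsilon_0e^{O(A^{3/2})}=o(\epsilon_2)$.

In case (ii), $X_1+Z$ has density $g$. Thus $-\epsilon_2\le p_Y/g-1\le u_2$, and the estimate for $j=2$ suffices.
\end{IEEEproof}

\subsection{FDF with Position-Modulated Lattice Codes}

\begin{theorem}\label{thm:slot}
Let $s,p>0$, $c=\sqrt{sp/(1+s+p)}$, and $0<a\le\min\{1,c\}$. Suppose that
\[
R_0=C\Big(\frac p{1+s}\Big)+\log(c+a)-C(a^2)>0 .
\]
Then the slopes given by
\begin{equation}\label{eq:slot}
pb=R_0+\psi(a^2),\qquad
p\sigma=C\Big(\frac p{1+s}\Big)+\log\frac{c+a}{1+a^2}+\min\Big\{\psi(a^2),\psi\Big(\frac p{1+s}\Big)\Big\}
\end{equation}
are attainable at $s$.
\end{theorem}

User 2 is active in a small fraction of the slots, where it uses power $p$. User 1 does not know which slots these are, and treats all of them alike. Fixed slots at the same powers would give \eqref{eq:slot} without the $\psi$ terms.
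\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Slot & idle ($J=0$) & active ($J=1$)\\ \hline
User 1 & $X_1\sim\mathcal N(0,sI_d)$ & $X_1\sim\mathcal N(0,sI_d)$\\ \hline
User 2 & $X_2=0$ & $X_2=U/\beta$, with $U$ in a lattice $\Lambda$\\ \hline
Relay & decodes $S=X_1$ & decodes $S=X_1+U$\\ \hline
\end{tabular}
\end{center}
We make active slots as rare as lattice errors in idle slots. The resulting exponent $\psi(a^2)$ is that of Poltyrev~\cite{poltyrev}.

We use the mean value theorems of Siegel~\cite{siegel} and Rogers~\cite{rogers}. For a Haar-random lattice $\Lambda\subset\mathbb R^d$ of covolume $V$, with $d\ge3$, and measurable $f\ge0$, they state that
\[
E\sum_{u\in\Lambda\setminus\{0\}}f(u)=\frac1V\int f,\qquad
E\sum_{u,\lambda\in\Lambda\text{ linearly independent}}f(u,\lambda)=\frac1{V^2}\iint f .
\]
By M\"obius inversion, restricting $u$ to primitive vectors divides each right side by $\zeta(d)$.

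\begin{IEEEproof}
Let $d\to\infty$, and put
\[
\alpha=\frac s{1+s},\quad\beta=\alpha\Big(1+\frac ac\Big),\quad\nu=\alpha(1+a^2),\quad\epsilon=e^{-d\psi(a^2)},\quad V=(2\pi e\nu)^{d/2}.
\]
The function
\[
v(\gamma)=(1-\gamma)^2s+\gamma^2+(\beta-\gamma)^2p=\alpha+(1+s)(\gamma-\alpha)^2+p(\beta-\gamma)^2
\]
has minimum $\nu$, attained at some $\alpha'\in[\alpha,\beta]$. Also $\beta\le2\alpha$ and $R_0=\frac12\log(\beta^2p/\nu)$. Since $a^2\le c^2<s$, we have $\nu<s$.

\emph{The ensemble.} The shell $\mathcal S=\{u:(d-1)\beta^2p\le\|u\|^2\le d\beta^2p\}$ has volume $\mu V$, where $\mu=e^{d(R_0+o(1))}$. Let $N$ count the primitive points of $\Lambda$ in $\mathcal S$. Draw $\Lambda$ from the Haar law weighted by $\zeta(d)N/\mu$, and draw $U$ uniformly from these $N$ points. By the mean value theorems, $U$ is uniform on $\mathcal S$ and
\begin{equation}\label{eq:palm}
E\Big[\sum_{\lambda\in\Lambda\setminus\mathbb ZU}f(\lambda)\,\Big|\,U\Big]=\frac1V\int f .
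\end{equation}
The weighting also gives $\Pr\{N<\mu/(4\zeta(d))\}\le1/4$.

Let $J=1$ with probability $\epsilon$, independently of everything else. Set $U_2=JU$ and $X_2=U_2/\beta$, which meets the power constraint $s_2=\epsilon p$. Write $X_1=G+U_1$ with $U_1\in\Lambda$ and $G$ in a fundamental cell. Let $S=G+T=X_1+U_2$. Entropies below refer to a fixed $\Lambda$.

\emph{Uncertainty about $T$.} Let $g_\nu$ be the density of $\mathcal N(0,\nu I_d)$, so that $Vg_\nu(x)=\exp(d/2-\|x\|^2/(2\nu))$. Put $q(x)=g_\nu(x-\alpha Y)+g_\nu(x-\alpha'Y)$. Entropy is at most cross entropy. Using the distribution proportional to $q$ on $G+\Lambda$, we get
\[
H_0\le E[\ell\,|\,\Lambda],\qquad\ell=\log\Big(1+\frac{\sum_{\lambda\in\Lambda\setminus\{0\}}Vq(S+\lambda)}{Vq(S)}\Big).
\]

If $J=0$, then $(S,Y)$ is independent of $(\Lambda,U)$. By \eqref{eq:palm} and the uniformity of $U$, the numerator has conditional mean at most $2+(2/\mu)\sum_{j\ne0}|j|^{-d}\le3$ for large $d$. Moreover $S-\alpha Y\sim\mathcal N(0,\alpha I_d)$. Jensen's inequality and \eqref{eq:log} with $\theta=a^2$ give
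\[
E[\ell|J=0]\le\frac3\theta E\big[(Vg_\nu(S-\alpha Y))^{-\theta}\,\big|\,J=0\big]=\frac3\theta e^{-\theta d/2}(1+\theta)^{d/2}=\frac{3\epsilon}\theta .
\]

If $J=1$, then for $\gamma\in\{\alpha,\alpha'\}$ and $j\in\mathbb Z$,
\[
S+jU-\gamma Y=(1-\gamma)X_1-\gamma Z+((j+1)\beta-\gamma)X_2 .
\]
Since $\beta/2\le\gamma\le\beta$, the coefficient of $X_2$ has magnitude at least $\beta-\gamma$. The Gaussian part is independent of $X_2$, so its component along $X_2$ is bounded in probability. Hence the minimum over $j$ of the squared norm is at least $d(v(\gamma)-o(1))\ge d(\nu-o(1))$ in probability. These points lie on a line with spacing $\|U\|\to\infty$, so the sum of $g_\nu$ over them is at most a constant times its largest term. Therefore $\sum_jVq(S+jU)$ is at most $e^{o(d)}$ in probability, and is always $O(e^{d/2})$.

By \eqref{eq:palm} and Jensen's inequality, the rest of the numerator may be replaced by $2$. The denominator is at least $Vg_\nu(S-\alpha'Y)$, and $\|S-\alpha'Y\|^2/d\to\nu$ in probability. The resulting bound on $\ell/d$ tends to zero in probability. It is dominated by $O(1)+\|S-\alpha'Y\|^2/(2\nu d)$, which is bounded in mean square. So $E[\ell|J=1]=o(d)$.

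Altogether $EH_0=o(\epsilon d)$. By Markov's inequality we can fix lattices with both $H_0=o(\epsilon d)$ and $N\ge\mu/(4\zeta(d))$. For these,
\[
H(U_2)\ge\epsilon\log(N/\epsilon)\ge\epsilon d\,(R_0+\psi(a^2)-o(1)),\qquad H(U_1|G)=h(X_1)-h(G)\ge\tfrac d2\log(s/\nu).
\]
Theorem~\ref{thm:code} applies and gives the stated $b$.

\emph{The rate of user 1.} Since $h(S|Y)=h(G|Y)+H_0$, the first rate in \eqref{eq:rates} is $dR_1=h(X_1)-h(S|Y)$. Now $h(S|Y)\le H(J|Y)+h(S|Y,J)$. The estimates $\alpha Y$ in idle slots and $\alpha'Y$ in active slots have mean squared errors at most $d\alpha$ and $d\nu$. Thus
\begin{equation}\label{eq:R1}
dR_1\ge dC(s)-\epsilon d\,C(a^2)-H(J|Y).
\end{equation}
Fix $0<p'<p$ and put $\psi'=\psi(p'/(1+s))$. The event $\|Y\|^2\ge d(1+s+p')$ has probability $1-o(1)$ if $J=1$. By the Chernoff bound, it has probability at most $e^{-d\psi'}$ if $J=0$. Assign to $J=1$ the probability $\min\{1/2,\epsilon e^{d\psi'}\}$ on this event, and $\epsilon$ off it. The case $J=0$ contributes at most $4\epsilon$ to the cross entropy of this assignment. Hence
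\[
H(J|Y)\le\epsilon d\,\big(\max\{\psi(a^2)-\psi',0\}+o(1)\big).
\]
Substituting in \eqref{eq:R1} and letting $p'\to p$ gives the stated $\sigma$.
\end{IEEEproof}

\begin{remark}
The pulse height $A$ and the slot length $d$ grow as $s_2\to0$. For each $s_2$ they are held fixed while the outer code length tends to infinity. No peak power constraint is imposed.
\end{remark}

\section{Sum Rate Comparison}

Let $\sigma_1(s)$ be the supremum of the sum-rate slopes in Theorems~\ref{thm:pulse} and~\ref{thm:slot}. For the benchmark, define
\begin{equation}\label{eq:s0}
\sigma_0(s)=\sup_{p_1\ge0,\ p>0}\frac{F(p_1,p)-C(s)-(p_1-s)C'(s)}p .
\end{equation}
Averaging over any mixture shows that $\bar F(s,s_2)\le C(s)+\sigma_0(s)s_2$ for all $s_2$. The table gives numerical values in nats, which the proofs do not use. Its last two rows take $(p,a)=(1.9,0.43)$ and $(1.8,0.40)$.
\begin{center}
\begin{tabular}{|c|c|c|c|l|}
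\hline
$s$ & CDF & best of~\cite{okj} & $\sigma_0(s)$ & new slope\\ \hline
1 & 0.250 & 0.250 & 0.250 & 0.265 (Theorem~\ref{thm:pulse})\\
1.5 & 0.200 & 0.200 & 0.200 & 0.227 (Theorem~\ref{thm:pulse})\\
2 & 0.167 & 0.187 & 0.188 & 0.200 (Theorem~\ref{thm:pulse})\\
5 & 0.083 & 0.176 & 0.207 & 0.210 (Theorem~\ref{thm:slot})\\
10 & 0.045 & 0.147 & 0.217 & 0.219 (Theorem~\ref{thm:slot})\\ \hline
\end{tabular}
\end{center}

Both proofs below use the following identity, obtained by differentiating \eqref{eq:L}. With $\rho=\rho(p_1,p)$,
\begin{equation}\label{eq:Psi}
L(p_1,p)-p\,\frac{\partial L(p_1,p)}{\partial p}-C(p_1)=\Psi(p,\rho)\triangleq C(p)+\log\frac{1+\rho}2-\frac12+\frac1{2(1+p)(1+\rho)} .
\end{equation}
The function $\Psi$ increases in each argument. If $p\le1.7$, then $\rho<0.8$, and so
\begin{equation}\label{eq:neg}
\Psi(p,\rho)\le\Psi(1.7,0.8)<-0.005 .
\end{equation}

\begin{theorem}\label{thm:slope}
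For every $s>0$, $\sigma_1(s)>\sigma_0(s)$. For $s\le e-1$, $\sigma_0(s)$ equals the CDF slope $1/(2(1+s))$.
\end{theorem}

\begin{IEEEproof}
The branch $C(p_1+p)$ of $F$ contributes exactly $C'(s)$ to \eqref{eq:s0}, and Theorem~\ref{thm:pulse} exceeds this. So assume that $\sigma_0(s)>C'(s)$. Then $\sigma_0(s)$ is the supremum of
\[
\Phi(p_1,p)=\frac1p\Big[C(p)+\log\frac{1+\rho(p_1,p)}2-\psi\Big(\frac{p_1-s}{1+s}\Big)\Big].
\]
The set where $\Phi\ge C'(s)$ is compact, and $\Phi$ increases in $p_1$ on $[0,s]$. Fix a maximizer $(p_1,p)$ with $p_1\ge s$, and write $\rho=\rho(p_1,p)$. The two stationarity conditions are
\begin{equation}\label{eq:stat}
\Psi(p,\rho)=\psi\Big(\frac{p_1-s}{1+s}\Big),\qquad\frac{p_1-s}{1+s}=\frac\rho{(1+\rho)p_1}.
\end{equation}
By \eqref{eq:neg}, $p>1.7$.

\emph{Case $s\le2$.} The inequality of arithmetic and geometric means gives $L(p_1,p)\le\log\frac{1+p_1+p}2$. Maximizing over $p_1+p$, we obtain
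\[
p\,(\sigma_0(s)-C'(s))=L(p_1,p)-C(s)-(p_1+p-s)C'(s)\le C(s)-\tfrac12 .
\]
This forces $s>e-1$, which proves the second claim. It also gives $\sigma_0(s)-C'(s)\le(C(2)-\frac12)/1.7<0.0291$. As $e-1>\varphi$, Theorem~\ref{thm:pulse} has $r\ge\varphi$. Its gain over $C'(s)$ is therefore at least $(\varphi-1)^2/(8\varphi)>0.0295$.

\emph{Preparation for $s\ge2$.} By \eqref{eq:stat}, $\Psi(p,\rho)\le\psi(1/4)\le1/64$. If $p\ge7/3$, then $\rho>0.683$ and $\Psi(p,\rho)\ge\Psi(7/3,0.683)>0.018$, a contradiction. Hence $1.7<p<7/3$. Put
\[
\rho_0=\rho(s,p),\qquad x=\frac{1-\rho_0}2,\qquad k=\frac{\rho_0}{2s(1+\rho_0)},\qquad B=L(s,p)-C(s),
\]
and for $0\le u<1$ let
\[
\omega(u)=\psi\Big(\frac u{1-u}\Big)=\frac{u^2}4+\frac{u^3}3+\frac{3u^4}8+\cdots,
\]
a series with positive coefficients. For $u=(p_1-s)/(1+p_1)$ we have $\rho^2=\rho_0^2(1+u/s)$, so $\log\frac{1+\rho}{1+\rho_0}\le ku$. Therefore
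\begin{equation}\label{eq:old}
p\,\sigma_0(s)\le B+ku-\omega(u).
\end{equation}
Since $\rho_0^2<0.7s/(1+s)$,
\begin{equation}\label{eq:kx}
\frac kx=\frac{\rho_0}{s(1-\rho_0^2)}\le\frac{\sqrt{0.7(1+1/s)}}{1+0.3s}.
\end{equation}
The right side decreases in $s$. At $s=2$, $2.5$, and $4$ it is below $0.641$, $0.566$, and $0.426$, respectively.

We use Theorem~\ref{thm:slot} with the same $p$. Let $m=\sqrt{1+c^2}-c$. From $\rho_0=c/\sqrt{1+c^2}$ we get $m^2=x/(1-x)$ and $B=C(p/(1+s))-\log(2m)$. As $2mc=1-m^2$, formula \eqref{eq:slot} becomes
\begin{equation}\label{eq:new}
p\sigma=B+\log\Big(1-\frac{(a-m)^2}{1+a^2}\Big)+\min\Big\{\psi(a^2),\psi\Big(\frac p{1+s}\Big)\Big\}.
\end{equation}
Here $c>0.85$ and $m<0.463$. Every $a\in[m,m+m^3/2]$ is admissible, because $a<0.52$ and $c^2+2ac\ge1+c^2-m^2>1$, the latter giving $R_0>0$.

\emph{Case $s\ge4$.} Take $a=m$. Then \eqref{eq:new} gives $p\sigma-B=\min\{\omega(x),\omega(y)\}$ with $y=p/(1+s+p)$. We have $k<x/2$ by \eqref{eq:kx}, and $k<1/(4s)<y/2$. Hence $p\sigma-B>k^2\ge ku-\omega(u)$, and \eqref{eq:old} gives $\sigma>\sigma_0(s)$.

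\emph{Case $2\le s\le4$.} Here $x>1/8$, and $x>0.146$ if $s\le2.5$. So \eqref{eq:kx} gives $k\le x/2+x^2$, and
\[
ku-\omega(u)\le\max_{t\ge0}\Big[\Big(\frac x2+x^2\Big)t-\frac{t^2}4-\frac{t^3}3\Big]=\frac{x^2}4+\frac{2x^3}3 .
\]
Take $a=m+m^3/2$. Since $a^2<0.28<p/(1+s)$, the minimum in \eqref{eq:new} is $\psi(a^2)$. This is convex in $a$, with derivative $m^3/(1+m^2)$ at $a=m$. By $\log(1-t)\ge-t/(1-t)$, the logarithm in \eqref{eq:new} is at least $-(a-m)^2/(1+m^2)$. Thus
\[
p\sigma-B\ge\psi(m^2)+\frac{m^6}{4(1+m^2)}=\omega(x)+\frac{x^3}{4(1-x)^2}\ge\frac{x^2}4+\frac{7x^3}{12}+\frac{7x^4}8 .
\]
As $x>1/8>2/21$, this exceeds $x^2/4+2x^3/3$. Again $\sigma>\sigma_0(s)$.
\end{IEEEproof}

The slope comparison holds at every $s$, so we can apply it inside an optimal time-sharing solution. This removes the assumption that $s_2$ is small.

\begin{theorem}\label{thm:main}
Let $s_1,s_2>0$ satisfy $\bar F(s_1,s_2)>L(s_1,s_2)$. Then $\U(s_1,s_2)$ contains a pair with
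\[
R_1+R_2>\bar F(s_1,s_2).
\]
The hypothesis holds whenever $\min\{s_1,s_2\}\le1.7$.
\end{theorem}

\begin{IEEEproof}
The function $\bar F$ is finite and concave. So there is an affine function $\Gamma\ge F$ with $\Gamma(s_1,s_2)=\bar F(s_1,s_2)$. Its slopes $\lambda_1,\lambda_2$ are positive, since $F$ is unbounded along each axis. As $F$ grows logarithmically, $\Gamma-F$ grows linearly at infinity. By Carath\'eodory's theorem and compactness, $\bar F(s_1,s_2)$ is attained by a finite mixture. Every optimal mixture is supported on $\{F=\Gamma\}$.

If $F=L$ at all points of the mixture, the concavity of $L$ would give $\bar F\le L$ at $(s_1,s_2)$. Hence some point $(q_1,q_2)$ has $F=C(q)$, where $q=q_1+q_2$. We claim that $q>0$. Otherwise $\Gamma(0,0)=0$ and $\lambda_1,\lambda_2\ge1/2$. Since $F(p_1,p_2)\le C(p_1)+C(p_2)$, the origin would then be the only point with $F=\Gamma$, which is impossible.

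Split $(q_1,q_2)$ into $(q,0)$ and $(0,q)$ in the ratio $q_1:q_2$. The mixture remains optimal. Exchanging the users if necessary, let $(q,0)$ have weight $\theta>0$. Tangency gives $\Gamma(p_1,0)=C(q)+(p_1-q)C'(q)$. Since $s_2>0$, the mixture also has a point $(p_1,p)$ with $p>0$ and weight $\theta'>0$. The equality $F(p_1,p)=\Gamma(p_1,p)$ and \eqref{eq:s0} show that $\lambda_2\le\sigma_0(q)$. By Theorem~\ref{thm:slope}, some sum-rate slope $\sigma>\lambda_2$ is attainable at $q$.

Now move a small amount $t$ of user 2's average power from the phase $(p_1,p)$ to the phase $(q,0)$, and use the new scheme there. That phase has powers $(q,t/\theta)$, and its contribution to the sum rate rises by at least $\sigma t-o(t)$. A branch of $F$ that is active at $(p_1,p)$ is differentiable in $p$ and touches $\Gamma$ from below, so its derivative is $\lambda_2$. Lowering $p$ by $t/\theta'$ thus costs at most $\lambda_2t+o(t)$. For small $t$ the net change is positive.

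For the last claim, suppose that $s_2\le1.7$ and $\bar F=L$ at $(s_1,s_2)$. Then $\Gamma$ is tangent to $L$ there. By \eqref{eq:Psi} and \eqref{eq:neg}, $\Gamma(s_1,0)<C(s_1)=F(s_1,0)$, a contradiction. The case $s_1\le1.7$ is symmetric.
\end{IEEEproof}

\begin{corollary}
For $s_1,s_2$ as in Theorem~\ref{thm:main}, there is a nonempty open set of downlink SNR pairs on which the capacity region is the rectangle \eqref{eq:down} and the sum capacity exceeds $\bar F(s_1,s_2)$.
\end{corollary}

\begin{IEEEproof}
The pair in Theorem~\ref{thm:main} has positive entries, since its sum exceeds both $C(s_1)$ and $C(s_2)$. Take the two downlink capacities slightly below these entries. The whole rectangle is then achievable, and the cut-set bound is the converse.
\end{IEEEproof}

\begin{remark}
At a fixed SNR pair, the gain supplied by this proof may be very small. We make no claim at pairs where $\bar F=L$, and we have not compared our rates with the numerically optimized constellations of~\cite{zg15,lim}.
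\end{remark}

\end{document}
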